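\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\GL}{G_{\mathcal L_3}}
\newcommand{\gnn}{G$^2$N$^2$}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Weisfeiler and Lehman go minimal:\\ two operations, two channels, linear depth}
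\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Grammatical Graph Neural Network \gnn{} is derived from a reduced Context-Free Grammar, and it matches the third-order Weisfeiler-Lehman test (3-WL) when its width and depth are unrestricted. This paper determines the resources that this expressive power requires. We keep two matrix channels, one matrix product and one Hadamard product per layer, and we remove all vector channels and all activation functions. For almost every choice of weights, $O(n)$ such layers compute a single number that determines the 3-WL class of every $n$-vertex graph. Thus $O(n)$ matrix operations in total capture 3-WL, which strengthens the recent $O(n)$ bound on its number of rounds. The result is optimal in three respects: neither operation can be dropped, $\Omega(n)$ layers are necessary at any width, and one channel fails at any depth, even with arbitrary MLPs. The method applies to every multilinear grammar containing the identity, the matrix product and the transpose. In particular, $k+3$ channels and the optimal depth $\Theta(n^{k-1})$ capture $(k+1)$-WL for each fixed $k\ge2$, again without activations.
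\end{abstract}

\section{Introduction}

The Weisfeiler-Lehman (WL) tests are the usual scale for the expressive power of Graph Neural Networks (GNNs). Message passing is bounded by 1-WL \cite{morris,xu}, while the matrix products of PPGN reach 3-WL \cite{maron}. Geerts \cite{geerts} characterised 3-WL by a fragment $\mathrm{ML}(\mathcal L_3)$ of the matrix language MATLANG \cite{matlang}. Piquenot et al.\ \cite{g2n2} described this fragment by a Context-Free Grammar (CFG), reduced the grammar to six productions, and turned these into the layer of \gnn. Their main theorem says that \gnn{} can produce every word of the reduced grammar and is therefore as expressive as 3-WL. It bounds neither the width nor the depth in terms of the number $n$ of vertices.

Later work gives such bounds for networks that simulate the test round by round. With a non-polynomial analytic activation, one feature per vertex simulates 1-WL \cite{amir,bravo}, and one feature per pair of vertices simulates 3-WL \cite{hordan}. The number of rounds of 3-WL is $\Omega(n)$ in the worst case \cite{furer}, and D\"oring and Neuen \cite{dn} recently lowered the upper bound from $O(n\log n)$ \cite{lps} to $5(n-1)$. Together, \cite{hordan} and \cite{dn} give the best guarantee we know of: constant width and $O(n)$ layers, with transcendental activations acting as hash functions in every layer.

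These hash functions lie outside the grammar, and a round cannot be replaced by a bounded number of algebraic operations. Already for 1-WL, piecewise polynomial networks of fixed size and depth fail to match two rounds \cite{khalife}. So the results above do not tell how many operations of the grammar are needed, or how many matrices must be stored.

In this paper, we answer both questions. Instead of simulating rounds, we grow a matrix algebra by small steps and encode it in two registers. This leads to a minimal network, m-\gnn, whose layer is a quadratic map with 16 weights.

Our contributions are as follows. (i) With $O(n)$ layers and generic weights, m-\gnn{} is exactly as expressive as 3-WL on all $n$-vertex graphs at once (Theorem~\ref{thm:main}). (ii) Its grammar is the unique minimal 3-WL subgrammar of the exhaustive grammar of \cite{g2n2} (Theorem~\ref{thm:grammar} and Proposition~\ref{prop:rules}). (iii) Its number of channels is exactly optimal, and its depth is optimal up to a constant factor (Theorem~\ref{thm:one} and Proposition~\ref{prop:depth}). (iv) Constant width and depth linear in the matrix order suffice for general multilinear grammars, which covers every higher level of the WL hierarchy (Theorem~\ref{thm:general} and Corollary~\ref{cor:k}).

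Section~\ref{sec:back} gives the background. Section~\ref{sec:main} derives m-\gnn{} and proves its expressive power. Section~\ref{sec:opt} treats optimality and higher orders. The longer proofs are in the appendix.

\section{From Weisfeiler-Lehman and grammars to algebras of matrices}\label{sec:back}

Graphs are simple and undirected. We write $A$ for an adjacency matrix, $I$ for the identity, $\one$ for the all-ones vector and $\odot$ for the entrywise (Hadamard) product. Spans are taken over $\C$. A \emph{projection} is a Hermitian idempotent. Constants in $O(\cdot)$ are absolute.

\begin{defin}[WL tests]
Let $k\ge2$. The colour $\chi_0(v)$ of a $k$-tuple $v$ of vertices records the equalities and adjacencies among its entries. With $v[w/i]$ denoting $v$ with its $i$th entry replaced by $w$, put
\[
\chi_{t+1}(v)=\Big(\chi_t(v),\ \{\!\!\{(\chi_t(v[w/1]),\dots,\chi_t(v[w/k])) : w \text{ a vertex}\}\!\!\}\Big).
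\]
Two graphs are \emph{$(k+1)$-WL equivalent} if every colour of every round occurs equally often in both. This is the numbering of \cite{g2n2}. The same test is called $k$-dimensional in \cite{clns,dn,furer,gln,lps}.
\end{defin}

To compare two $n$-vertex graphs $\cG$ and $\cH$, we use \emph{tensors}, that is, functions on $V(\cG)^k\sqcup V(\cH)^k$. The \emph{atomic} tensors are the indicators of the colours of $\chi_0$. We put
\[
\omega_k(M_1,\dots,M_k)(v)=\sum_w\prod_{i=1}^kM_i(v[w/i]),\qquad
\sigma(M)=\sum_{v\in V(\cG)^k}M(v)-\sum_{v\in V(\cH)^k}M(v),
\]
where $w$ ranges over the graph containing $v$. For $k=2$, tensors are block-diagonal matrices of order $2n$ and $\omega_2(M_1,M_2)=M_2M_1$. The next facts are standard.

\begin{prop}\label{prop:std}
\begin{enumerate}
\item[(a)] A linear space of functions on a finite set that is closed under $\odot$ is closed under the entrywise application of any $f:\C\to\C$ with $f(0)=0$.
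\item[(b)] A tensor computed from atomic tensors by entrywise functions of any arity, permutations of coordinates and $\omega_k$, with $\omega_k$ nested at most $t$ deep, is a function of $\chi_t$.
\item[(c)] A linear space that contains the atomic tensors and is closed under $\odot$ and $\omega_k$ contains the indicator of every colour of every round.
\end{enumerate}
\end{prop}

\begin{proof}
Part (a) is polynomial interpolation. Part (b) follows by induction, since $\chi_t(v)$ determines the colours of the permutations of $v$. In (c), the space contains the constants, so by (a) it contains the indicators of the level sets of its elements. Each colour class of $\chi_{t+1}$ is an intersection of a class of $\chi_t$ with level sets of tensors $\omega_k(M_1,\dots,M_k)$, where the $M_i$ are indicators of classes of $\chi_t$. Induction on $t$ concludes.
\end{proof}

\begin{defin}[The grammars and the layer of \cite{g2n2}]
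The exhaustive CFG $\GL$ is
\begin{align*}
S&\to V_rV_c\mid\diag(S)\mid SS\mid S\odot S, &
V_c&\to V_c\odot V_c\mid MV_c\mid V_r^\top\mid V_cS\mid\one,\\
V_r&\to V_r\odot V_r\mid V_rM\mid V_c^\top\mid SV_r, &
M&\to M\odot M\mid MM\mid M^\top\mid\diag(V_c)\mid V_cV_r\mid A.
\end{align*}
The reduced CFG r-$\GL$ keeps $V_c\to MV_c\mid\one$ and $M\to M\odot M\mid MM\mid\diag(V_c)\mid A$. A \gnn{} layer updates a stack $\cC$ of matrices and a stack $H$ of vectors by
\begin{equation}\label{eq:old}
\begin{aligned}
\cC&\leftarrow\mathrm{MLP}_M\big(\cC\,\|\,L_1(\cC)\cdot L_2(\cC)\,\|\,L_3(\cC)\odot L_4(\cC)\,\|\,\diag(L_6(H))\big),\\
H&\leftarrow\mathrm{MLP}_{V}\big(H\,\|\,L_5(\cC)\cdot L_7(H)\big).
\end{aligned}
\end{equation}
The members of a stack are its \emph{channels}. The $L_i$ form linear combinations of channels, $\|$ is concatenation, and the MLPs act entrywise. The readout is a function of the multisets of rows of $H$, of diagonal entries of $\cC$ and of off-diagonal entries of $\cC$.
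\end{defin}

\section{From r-$\GL$ to the 3-WL m-\gnn}\label{sec:main}

The construction has three steps: \textbf{(1) reducing the grammar to two operations, (2) spanning its language by a short procedure on two registers, (3) translating this procedure into layers.} The second step is the main one.

\subsection{From r-$\GL$ to the minimal CFG m-$\GL$}

Let m-$\GL$ be the grammar
\begin{equation}\label{eq:min}
M\to MM\mid M\odot M\mid A.
\end{equation}
For a real symmetric matrix $A$, let $\cW(A)$ be the span of the values of its words at $A$. Reversing all products in a word transposes its value. Hence $\cW(A)$ is closed under both products, under transposition and under the adjoint $*$. It need not contain $I$.

\begin{thm}[Minimal CFG]\label{thm:grammar}
Two $n$-vertex graphs $\cG,\cH$ are 3-WL equivalent if and only if $\sigma$ vanishes on $\cW(A_\cG\oplus A_\cH)$, that is, if and only if $\one^\top w(A_\cG)\one=\one^\top w(A_\cH)\one$ for every word $w$ of m-$\GL$.
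\end{thm}

The proof is in Appendix~\ref{app:grammar}. The relation of having the same neighbourhood lies in $\cW$, and it can stand in for the missing identity matrix. This idea is due to Lov\'asz and Szegedy \cite{ls}, who used it to construct series-parallel contractors.

\subsection{From m-$\GL$ to a two-register procedure}\label{sec:proc}

Fix a real symmetric $A$ of order $N$. Pad the matrices of $\cW=\cW(A)$ with a zero row and column, and let $\cU=\C I\oplus\cW$. This is a $*$-algebra of matrices of order $N+1$. Extend the Hadamard product of $\cW$ to a commutative bilinear product on $\cU$ by
\[
(\alpha I+M)\circ(\beta I+M')=M\odot M'\qquad(M,M'\in\cW).
\]

\begin{defin}[Moves and cost]
A \emph{state} is a pair $(X,Y)\in\cU^2$. A \emph{move} replaces one of the two registers by a complex linear combination of $I$, $X$, $Y$ and one of $XX$, $XY$, $YX$, $YY$, $X\circ X$. For sets of states $\cK,\cK'$, we write $\cK\reach_t\cK'$, and speak of \emph{cost} $t$, if $\cK'$ lies in the Zariski closure of the set of states obtainable from $\cK$ by $t$ moves. For $\cD\subseteq\cU$, we abbreviate $\cD\times\{Y\}$ to $(\cD,Y)$.
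\end{defin}

Moves are polynomial maps, so costs add under composition. The identity is a move, so a cost can always be increased. Unions and limits of targets of cost $t$ also have cost $t$. Limits are only a device of the proof: we are interested in linear spans, and a set has the same span as its closure.

We let the first register range over a whole commutative algebra $\cD$. The basic observation is that any idempotent of $\cD$ can then be used at constant cost, after which the register again ranges over all of $\cD$. Call $Z\in\cU$ \emph{available over $\cD$} if $(\cD',Y)\reach_2(\cD',Y+\alpha Z)$ for every commutative subalgebra $\cD'\supseteq\cD$ of $\cU$, every $Y\in\cU$ and every $\alpha\in\C$.

\begin{lem}[Reading]\label{lem:read}
Let $\cD\subseteq\cU$ be a commutative algebra containing $I$, let $p,p'\in\cD$ be idempotents, and let $Y\in\cU$ and $\alpha,\beta\in\C$. Then $p\circ p$ is available over $\cD$, and $(\cD,Y)\reach_{O(1)}(\cD,Y')$ for each of the following $Y'$:
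\begin{enumerate}
\item[(a)] $(\alpha I+\beta p)Y$ and $Y(\alpha I+\beta p)$;
\item[(b)] $YpY$;
\item[(c)] $Y+\alpha\,pZp'$, where $Z$ is available over $\cD$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $E\in\cD$, start from $X=p+\eps(2p-I)E\in\cD$. Replace $Y$ by $\alpha Y+\beta XY$, by $\alpha Y+\beta YX$ or by $Y+\alpha X\circ X$. Then replace $X$ by
\[
(X^2-X)/\eps=E+\eps E^2,
\]
where we used $(2p-I)^2=I$. Letting $\eps\to0$ proves (a) and the availability of $p\circ p$.

Put $d=p+\eps(I-p)$ and $d'=p'+\eps(I-p')$. Part (a) allows multiplication by these matrices and by their inverses. For (b), compute $d^{-1}(dY)^2=YdY$. For (c), compute $d(d^{-1}Yd'^{-1}+\alpha Z)d'=Y+\alpha\,dZd'$. In both cases let $\eps\to0$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:write}, enlarges $\cD$.

\begin{lem}[Writing]\label{lem:write}
Let $\cD\subseteq\cU$ be spanned by nonzero pairwise orthogonal projections with sum $I$, and let $p$ be one of them. Let $Y\in\cU$ and $Q\in\{Y,Y^2\}$. Suppose that $h=pQp$ is Hermitian, with $r$ distinct eigenvalues on the range of $p$. Let $\cD[h]$ be obtained by replacing $p$ with the $r$ corresponding spectral projections. Then $(\cD,Y)\reach_{O(r)}(\cD[h],Y)$.
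\end{lem}

One further matrix turns $\cD$ into a description of a noncommutative algebra.

\begin{defin}[Frame]
A \emph{frame} consists of an equivalence relation $\sim$ on $\{1,\dots,m\}$, nonzero matrices $e_{ij}\in\cU$ for $i\sim j$, and real numbers $v_i>0$, such that
\[
e_{ij}^*=e_{ji},\qquad e_{ij}e_{kl}=\delta_{jk}e_{il},\qquad\sum_ie_{ii}=I,\qquad\sum_{i\in K}v_i^2=1\ \text{ for each class }K.
\]
We write $p_i=e_{ii}$ and
\[
\cD=\mathrm{span}\{p_i\},\qquad\cB=\mathrm{span}\{e_{ij}\},\qquad\Pi=\sum_{i\sim j}v_iv_je_{ij}.
\]
The \emph{encoding} of the frame is $(\cD,\Pi)$. Its \emph{potential} is $\Phi=2m-\kappa$, where $\kappa$ is the number of classes.
\end{defin}

The matrix $\Pi$ is a projection, and $p_i\Pi p_j=v_iv_je_{ij}$ for $i\sim j$. By Lemma~\ref{lem:read}, each basis element of $\cB$ can thus be obtained from the encoding at cost $O(1)$, although $\dim\cB$ may be quadratic in $N$. Since $m\le N+1$, we have $0<\Phi<2(N+1)$.

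The procedure alternates between the following two propositions, proved in Appendices~\ref{app:expose} and~\ref{app:extend}.

\begin{prop}[Finding a new matrix]\label{prop:expose}
Suppose that the algebra $\cB$ of a frame is not closed under $\circ$. At cost $O(1)$, its encoding leads to the encoding $(\cD',\Pi')$ of a frame with the same algebra and potential, such that $q\circ q\notin\cB$ for some projection $q\in\cD'$.
\end{prop}

\begin{prop}[Extending the frame]\label{prop:extend}
Given a frame, suppose that a Hermitian matrix $Z\notin\cB$ is available over $\cD$. Then there is a frame with $\cB'\supseteq\cB$ and $\Phi'>\Phi$ such that $(\cD,\Pi)\reach_{O(\Phi'-\Phi)}(\cD',\Pi')$.
\end{prop}

\subsection{From the procedure to an m-\gnn{} layer model}

The m-\gnn{} network has two matrix channels $\cC^{(l)}=(X^{(l)},Y^{(l)})$, with input $\cC^{(0)}=(A,A)$. Its update is
\begin{equation}\label{eq:layer}
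\cC^{(l+1)}=L_0\Big(\cC^{(l)}\,\big\|\,L_1(\cC^{(l)})\cdot L_2(\cC^{(l)})\,\big\|\,L_3(\cC^{(l)})\odot L_4(\cC^{(l)})\Big),
\end{equation}
where each layer has its own linear maps $L_1,\dots,L_4:\R^2\to\R$ and $L_0:\R^4\to\R^2$. This is \eqref{eq:old} without vectors and with a linear map in place of the MLP. A network of depth $T$ has weights $\theta\in\R^{16T}$.

\begin{thm}[Spanning the language]\label{thm:span}
There is an absolute constant $c$ such that, for every real symmetric matrix $A$ of order $N$ and every $T\ge cN$, the outputs $Y^{(T)}(A;\theta)$, $\theta\in\R^{16T}$, span $\cW(A)$.
\end{thm}

\begin{proof}
Every output lies in $\cW$. For the converse, we first work with moves.

One move gives $\{(A,A)\}\reach_1(\C I,A)$. Apply Lemma~\ref{lem:write} with $p=I$ and $Q=A$, then set the second register to $I$. At cost $O(N)$, this gives the encoding of a frame whose classes are singletons and whose algebra contains $A$.

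As long as $\cB$ is not closed under $\circ$, apply Proposition~\ref{prop:expose} and then Proposition~\ref{prop:extend} with $Z=q\circ q$. This matrix is Hermitian, and it is available by Lemma~\ref{lem:read}. Each iteration raises the integer $\Phi$ and costs at most a constant times the increase. The loop therefore stops at total cost $O(N)$. At that point $\cB$ contains $I$ and $A$ and is closed under both products, so $\cB=\cU$.

By Lemma~\ref{lem:read}(a), any $p_i\Pi p_j$ can now be placed in the second register at cost $O(1)$, and these matrices span $\cU$. Linear subspaces are Zariski closed. Hence, for a suitable $c$ and all $T\ge cN$, the second registers actually obtained from $(A,A)$ by $T$ moves span $\cU$. Their components in $\cW$ span $\cW$.

Along any fixed sequence of moves, the components in $\cW$ evolve by layers \eqref{eq:layer} with complex weights. Indeed, the component of $(\alpha I+M)(\beta I+M')$ is $\beta M+\alpha M'+MM'$, and that of $(\alpha I+M)\circ(\alpha I+M)$ is $M\odot M$. So the outputs for $\theta\in\C^{16T}$ span $\cW$. Finally, the output is polynomial in $\theta$, so a linear form that vanishes on it for all real $\theta$ also does so for all complex $\theta$.
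\end{proof}

\subsection{m-\gnn{} architecture and its expressive power}

The network consists of $T$ layers \eqref{eq:layer} followed by the sum readout
\[
F_\theta(\cG)=\one^\top\,Y^{(T)}(A_\cG;\theta)\,\one .
\]

\begin{thm}[Expressive power of m-\gnn]\label{thm:main}
Let $T\ge2cn$. For every $\theta\in\R^{16T}$ outside the zero set of a nonzero polynomial, and for all $n$-vertex graphs $\cG$ and $\cH$,
\[
F_\theta(\cG)=F_\theta(\cH)\quad\Longleftrightarrow\quad\cG\text{ and }\cH\text{ are 3-WL equivalent}.
\]
If the weights are independent and uniform in $\{1,\dots,B\}$, a given inequivalent pair is separated with probability at least $1-3\cdot2^T/B$.
\end{thm}

\begin{proof}
Put $A=A_\cG\oplus A_\cH$. The layers act on the two blocks separately, so
\[
P_{\cG,\cH}(\theta):=F_\theta(\cG)-F_\theta(\cH)=\sigma\big(Y^{(T)}(A;\theta)\big).
\]
By Theorem~\ref{thm:span}, this polynomial is zero exactly when $\sigma$ vanishes on $\cW(A)$. By Theorem~\ref{thm:grammar}, this means that the graphs are equivalent. For the first claim, take the product of the $P_{\cG,\cH}$ over the finitely many inequivalent pairs.

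The degree $d_l$ of $\cC^{(l)}$ in $\theta$ satisfies $d_0=0$ and $d_{l+1}\le2d_l+3$. Thus $d_T<3\cdot2^T$, and the Schwartz--Zippel lemma gives the second claim.
\end{proof}

For $T=\lceil 2cn\rceil$, random integer weights of $O(n)$ bits therefore suffice for a given pair. By a union bound, weights of $O(n^2)$ bits suffice for all pairs at once.

\subsection{Discussion: m-\gnn{} in the 3-WL literature}

\paragraph{Positioning w.r.t.\ \cite{g2n2}.}
Since m-\gnn{} is a special case of \gnn, Theorem~\ref{thm:main} contains the 3-WL guarantee of \cite{g2n2}. It obtains this guarantee from one network with $O(n)$ weights and half of the productions. The reduction in \cite{g2n2} removes the transpose on the ground that the other rules preserve symmetry. The rule $M\to MM$ does not, but Theorem~\ref{thm:grammar} confirms the conclusion. The proof of Theorem~\ref{thm:one} below shows why products of non-commuting matrices matter.

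\paragraph{Positioning w.r.t.\ \cite{hordan}.}
The passage from one pair of graphs to generic weights follows \cite{amir,hordan}. The difference lies in the separation of a single pair, which there rests on non-polynomial activations. The width-one PPGN of \cite{hordan} applies two different activations to its channel before multiplying. This is not possible in \eqref{eq:old} with one channel, so there is no conflict with Theorem~\ref{thm:one}.

\paragraph{Positioning w.r.t.\ \cite{dn,lps}.}
Chains of $*$-algebras and the potential $\Phi$ come from \cite{lps}, and \cite{dn} refines the analysis of such chains. One step of these arguments takes all products of all matrices obtained so far, and an entire Hadamard closure. Theorem~\ref{thm:span} charges for each individual product and stores only two matrices. With Proposition~\ref{prop:std}(b), Theorem~\ref{thm:main} gives back the fact that $O(n)$ rounds distinguish any inequivalent pair, though not the constant of \cite{dn}.

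Theorem~\ref{thm:span} is in the spirit of the reachability lemma of Babai and Szemer\'edi for groups \cite{bs}. Saving registers by taking limits is known from border complexity \cite{biz}. The bracket argument in Appendix~\ref{app:write} is a standard one in control theory.

\section{Optimality and higher orders}\label{sec:opt}

This section answers four questions. \textbf{Q1}--\textbf{Q3} concern the three resources in Theorem~\ref{thm:main}, and \textbf{Q4} concerns other grammars.

\subsection*{Q1: Can the grammar be reduced further?}

\begin{prop}\label{prop:rules}
Every set of productions of $\GL$ that is as expressive as 3-WL, under the sum readout, contains the three productions of m-$\GL$.
\end{prop}

\begin{proof}
The 6-cycle and the union of two triangles are 2-regular, and 3-WL separates them by $\tr A^3$. Without $M\to A$, no word depends on the edges. If one of the two other productions is missing, the following holds by induction on derivations, with the same constants in both graphs. Scalars agree and vectors are constant. If $M\to M\odot M$ is missing, each matrix has all its row and column sums equal to one constant. If $M\to MM$ is missing, each matrix is a constant multiple of $A$, $I$ or $\one\one^\top$. In neither case are the graphs separated.
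\end{proof}

\subsection*{Q2: Is one channel enough?}

\begin{thm}\label{thm:one}
There are two 13-regular graphs on 32 vertices that 3-WL distinguishes, but that no \gnn{} with one matrix channel distinguishes. This holds for any depth, any number of vector channels and of products per layer, affine maps $L_i$, and arbitrary functions in place of the MLPs.
\end{thm}

The proof is in Appendix~\ref{app:one}. One channel can only square a symmetric matrix, so it stays within a Jordan scheme in the sense of \cite{mrk}. Our graphs are built from five anticommuting involutions, and squaring does not reveal the sign of their product. This algebraic phenomenon is classical for Jordan algebras; compare \cite{cohn}.

\subsection*{Q3: Can wider layers reduce the depth?}

\begin{prop}\label{prop:depth}
For infinitely many $n$, a \gnn{} that matches 3-WL on $n$-vertex graphs needs $\Omega(n)$ layers, whatever its width and its MLPs.
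\end{prop}

\begin{proof}
F\"urer \cite{furer} constructed, for infinitely many $n$, two $n$-vertex graphs that 3-WL distinguishes only after $\Omega(n)$ rounds; see also \cite[Section~8]{lps}. Represent each vector $f$ by $\diag(f)$. Then $Mf$ is represented by $(M\diag(f)\one\one^\top)\odot I$. By Proposition~\ref{prop:std}(b), all channels after $T$ layers are functions of $\chi_{2T}$. Separating F\"urer's graphs thus requires $T=\Omega(n)$.
\end{proof}

\subsection*{Q4: Does the method go beyond 3-WL?}

Let $\mathcal M$ be a real algebra of matrices of order $N$ that contains $I$ and is closed under transposition. A \emph{multilinear grammar of arity $k\ge2$} on $\mathcal M$ has finitely many rules $M\to\omega(M,\dots,M)$, where each $\omega:\mathcal M^a\to\mathcal M$ is multilinear and $0\le a\le k$. Rules with $a=0$ are terminals.

The \emph{derived network} starts with all channels equal to zero. Each layer applies every rule once, to linear combinations of the channels. The new channels are linear combinations of the old ones and of these results. The output is the second channel of the last layer.

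\begin{thm}\label{thm:general}
Suppose that a multilinear grammar of arity $k$ contains $M\to I\mid MM\mid M^\top$. There is an absolute constant $c'$ such that, with $k+3$ channels and any depth $T\ge c'kN$, the outputs of the derived network over all real weights have the same span as the words of the grammar.
\end{thm}

\begin{proof}
Let $\cU$ be the span of the words, and extend the rules complex-multilinearly. Then $\cU$ is a $*$-algebra containing $I$. Apart from the statement on $p\circ p$, Lemmas~\ref{lem:read} and~\ref{lem:write} and Proposition~\ref{prop:extend} use nothing else about $\cU$, and they do not use $\circ$. We now count any layer with complex weights as a move. Two channels hold the encoding of a frame, initially $(\C I,I)$. A third holds a matrix $Z$, and the other $k$ are scratch space.

If $\cB\ne\cU$, then $\cB$ is not closed under some rule $\omega$. By multilinearity, $Z_0=\omega(e_1,\dots,e_a)\notin\cB$ for some $e_1,\dots,e_a$ among the $e_{ij}$. Each $e_s$ is loaded into a scratch channel at cost $O(1)$, by copying $\Pi$ and applying Lemma~\ref{lem:read}(a) to that channel. Since $\omega$ is real,
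\[
Z_0^*=\omega\big((e_1^*)^\top,\dots,(e_a^*)^\top\big)^\top,
\]
and each $e_s^*$ is again one of the $e_{ij}$. One of the Hermitian matrices $Z_0+Z_0^*$ and $\mathrm i(Z_0-Z_0^*)$ lies outside $\cB$. Accumulate it in the third channel, at cost $O(k)$. While it is stored there it is available, so Proposition~\ref{prop:extend} applies.

As $\Phi<2N$, repeating this step reaches $\cB=\cU$ at total cost $O(kN)$. Every $e_{ij}$ can then be placed in the second channel. Closures and complex weights are removed as in Theorem~\ref{thm:span}.
\end{proof}

Following Grohe, Lichter and Neuen \cite{gln}, view a tensor of order $k$ as a block-diagonal matrix, with one $n\times n$ block for each value of its first $k-2$ indices. Consider the grammar
\begin{equation}\label{eq:k}
M\to MM\mid M^\top\mid M\odot M\mid\omega_k(M,\dots,M)\mid I\mid\text{atomic tensors}.
\end{equation}

\begin{cor}\label{cor:k}
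Let $k\ge2$. With $k+3$ channels, $O(kn^{k-1})$ layers, sum readout and almost any weights, the network derived from \eqref{eq:k} separates two $n$-vertex graphs exactly when $(k+1)$-WL does. For fixed $k$, depth $\Omega_k(n^{k-1})$ is necessary for infinitely many $n$, at any width.
\end{cor}

\begin{proof}
Here $M^\top$ exchanges the last two coordinates and $I$ is a sum of atomic tensors. Moreover $MM'=\omega_k(1,\dots,1,M',M)$, where $1$ is the constant tensor. By Proposition~\ref{prop:std}(b,c), the words of \eqref{eq:k} on a pair of graphs have the same span as the colour indicators. So $\sigma$ vanishes on this span exactly for equivalent pairs. Apply Theorem~\ref{thm:general} with $N=2n^{k-1}$ and conclude as in Theorem~\ref{thm:main}.

For infinitely many $n$, there are $n$-vertex graphs that $(k+1)$-WL distinguishes only after $\Omega_k(n^{k-1})$ rounds. This is \cite{furer} for $k=2$ and \cite[Theorem~1.3]{clns} for $k\ge3$. Proposition~\ref{prop:std}(b) gives the lower bound.
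\end{proof}

\section{Conclusion}

A \gnn{} needs two operations, two matrix channels and $\Theta(n)$ layers to match 3-WL, and these three minima are attained together, without any activation function. The same argument bounds the width and depth of networks derived from other multilinear grammars, including those for higher-order WL tests.

Our results concern exact arithmetic. They do not address numerical conditioning or training, and we have not optimised the constant $c$. We do not know whether linear depth still suffices when all layers share the same weights.

\begin{thebibliography}{99}
\bibitem{amir} T.~Amir, S.~Gortler, I.~Avni, R.~Ravina, N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.
\bibitem{bs} L.~Babai, E.~Szemer\'edi. On the complexity of matrix group problems I. \emph{FOCS}, 1984.
\bibitem{bravo} C.~Bravo, A.~Kozachinskiy, C.~Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.
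\bibitem{matlang} R.~Brijder, F.~Geerts, J.~Van den Bussche, T.~Weerwag. On the expressive power of query languages for matrices. \emph{ACM Trans. Database Syst.} 44(4), 2019.
\bibitem{biz} K.~Bringmann, C.~Ikenmeyer, J.~Zuiddam. On algebraic branching programs of small width. \emph{J. ACM} 65(5), 2018.
\bibitem{cohn} P.~M. Cohn. On homomorphic images of special Jordan algebras. \emph{Canad. J. Math.} 6, 1954.
\bibitem{clns} R.~Curticapean, M.~Liu, D.~Neuen, T.~Seppelt. Lower bounds for the Weisfeiler--Leman algorithm via implicit parity systems. arXiv:2612.37711, 2026.
\bibitem{dn} S.~D\"oring, D.~Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.
\bibitem{furer} M.~F\"urer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. \emph{ICALP}, 2001.
\bibitem{geerts} F.~Geerts. On the expressive power of linear algebra on graphs. \emph{Theory Comput. Syst.} 65, 2021.
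\bibitem{gln} M.~Grohe, M.~Lichter, D.~Neuen. The iteration number of the Weisfeiler-Leman algorithm. \emph{LICS}, 2023.
\bibitem{hordan} S.~Hordan, T.~Amir, N.~Dym. Weisfeiler Leman for Euclidean equivariant machine learning. \emph{ICML}, 2024.
\bibitem{khalife} S.~Khalife, A.~Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.
\bibitem{lps} M.~Lichter, I.~Ponomarenko, P.~Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. \emph{LICS}, 2019. arXiv:1905.03008.
\bibitem{ls} L.~Lov\'asz, B.~Szegedy. Contractors and connectors of graph algebras. \emph{J. Graph Theory} 60(1), 2009.
\bibitem{maron} H.~Maron, H.~Ben-Hamu, H.~Serviansky, Y.~Lipman. Provably powerful graph networks. \emph{NeurIPS}, 2019.
\bibitem{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, M.~Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{AAAI}, 2019.
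\bibitem{mrk} M.~Muzychuk, S.~Reichard, M.~Klin. On Jordan schemes. arXiv:1912.04551, 2019.
\bibitem{g2n2} J.~Piquenot, A.~Moscatelli, M.~B\'erar, P.~H\'eroux, J.-Y.~Ramel, R.~Raveaux, S.~Adam. G$^2$N$^2$: Weisfeiler and Lehman go grammatical. arXiv:2303.01590, 2023.
\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, S.~Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:grammar}}\label{app:grammar}

Put $A=A_\cG\oplus A_\cH$ and $\cW=\cW(A)$. If the graphs are equivalent, $\sigma$ vanishes on $\cW$ by Proposition~\ref{prop:std}(b). Conversely, assume that $\sigma$ vanishes on $\cW$.

Let $E$ be the 0/1 matrix of the pairs that lie in a common connected component with at least one edge. It is the indicator of the support of $A+A^2+\dots+A^{2n}$, so $E\in\cW$ by Proposition~\ref{prop:std}(a). The matrix $AE+EA-2A^2$ vanishes outside the support of $E$. On this support, its $(u,v)$ entry is the size of the symmetric difference of the neighbourhoods of $u$ and $v$. Subtracting the indicator of its support from $E$, we find that $\cW$ contains the 0/1 matrix $R$ of pairs with the same nonempty neighbourhood. By induction on words, every $M\in\cW$ vanishes outside the support of $E$, and its columns $u$ and $v$ are equal whenever $R_{uv}=1$.

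Let $\cF$ be the space of vectors $f$ on $V(\cG)\sqcup V(\cH)$ that take a single value on all isolated vertices and satisfy $\diag(f)E\in\cW$. It contains $\one$ and is closed under $\odot$. For $M\in\cW$ and $f\in\cF$ we have four facts.
\begin{enumerate}
\item $\diag(f)M=(\diag(f)E)\odot M\in\cW$. By transposition, $M\diag(f)\in\cW$.
\item $M\one\in\cF$, because $\diag(M\one)E=ME$. With fact 1, $Mf\in\cF$.
\item The vector $\delta(M)$ of diagonal entries of $M$ lies in $\cF$. Indeed, $(M\odot R)\one=\delta(M)\odot R\one$. The vector $R\one\in\cF$ is positive on the non-isolated vertices, so Proposition~\ref{prop:std}(a) lets us divide by it there.
\item $f$ has the same sum $s(f)$ over $V(\cG)$ and over $V(\cH)$. To see this, let $g\in\cF$ be the entrywise quotient of $f$ by $E\one$ on the non-isolated vertices, and zero elsewhere. Then $\sigma(\diag(g)E)=0$ says that the two sums of $f$ over non-isolated vertices agree. Taking $f=\one$, and using that both graphs have $n$ vertices, shows that they have equally many isolated vertices. The full sums therefore agree.
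\end{enumerate}
Let $J$ be the block-diagonal matrix with two all-ones blocks of order $n$, and put
\[
\cW^+=\cW+\diag(\cF)+\mathrm{span}\{\diag(f)J\diag(g):f,g\in\cF\}.
\]
This space is closed under transposition and under multiplication by $\diag(\cF)$ on either side. For block-diagonal $M$ and $f,g\in\cF$,
\begin{align*}
M\diag(f)J&=\diag(Mf)J, & M\odot\diag(f)&=\diag(\delta(M)\odot f),\\
J\diag(f)J&=s(f)J, & M\odot(\diag(f)J\diag(g))&=\diag(f)M\diag(g).
\end{align*}
With facts 1--4, these identities show that $\cW^+$ is closed under both products. It contains $I$, $J$ and $A$, so it contains every colour indicator by Proposition~\ref{prop:std}(c). By the assumption and fact 4, $\sigma$ vanishes on $\cW^+$. Hence the graphs are equivalent.\qed

\subsection{Proof of Lemma~\ref{lem:write}}\label{app:write}

Let $\cD_0=(I-p)\cD$, and let $\cE\cong\C^r$ be the algebra generated by $p$ and $h$. Then $\cD[h]=\cD_0\oplus\cE$. For $x\in\cE$, write $[x]=(\cD_0+x,Y)$. Note that $[0]\subseteq(\cD,Y)$.

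\emph{Three operations of constant cost.} Adding $\alpha I$ to $X$ gives $[x]\reach_1[x+\alpha p]$. The polynomial $y\mapsto y+\gamma y^2$ maps $\C$ onto $\C$, and hence $\cD_0$ onto $\cD_0$. Since $\cD_0\cE=0$, this gives $[x]\reach_1[x+\gamma x^2]$.

To add a multiple of $h$, consider the linear map
\[
\Lambda(E)=pE+Ep-E=pEp-(I-p)E(I-p).
\]
For any $E\in\cU$ and $\alpha\in\C$, start from $X=E+(\alpha+1/\eps)p$. The move $X\leftarrow\eps X+\eps\beta Q$ gives $p+\eps(E+\alpha p+\beta Q)$. The move $X\leftarrow(X^2-X)/\eps$ then gives a matrix that tends to $\Lambda(E+\beta Q)+\alpha p$ as $\eps\to0$. Hence
\[
(E+\C p,Y)\reach_2(\Lambda(E+\beta Q)+\C p,Y).
\]
If $E$ commutes with $p$, then $\Lambda^2(E)=E$. Also $\Lambda^2(Q)+\Lambda(Q)=2pQp$. Two applications therefore lead from $(E+\C p,Y)$ to $(E+2\beta h+\C p,Y)$. Since $[x]\reach_1(\cD_0+x+\C p,Y)$, taking all $E\in\cD_0+x$ gives $[x]\reach_5[x+2\beta h]$.

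Consequently $[x]\reach_{O(1)}[\phi(x)]$ for every map
\[
\phi(x)=x+\gamma x^2+\alpha p+\beta h\qquad(\alpha,\beta,\gamma\in\C).
\]

\emph{At most $r$ such maps fill $\cE$.} Let $\cV_s\subseteq\cE$ be the Zariski closure of the set of images of $0$ under compositions of $s$ such maps. It is irreducible, being the closure of a polynomial image of $\C^{3s}$. Also $\cV_s\subseteq\cV_{s+1}$. A strict inclusion of irreducible varieties raises the dimension, so $\cV_s=\cV_{s+1}$ for some $s\le r$. Every $\phi$ maps this $\cV_s$ into itself.

Let $\mathfrak I$ be the ideal of $\cV_s$. For a polynomial vector field $\xi$ on $\cE$, let $\partial_\xi$ be the derivative along $\xi$. If $f\in\mathfrak I$ and $\xi(x)$ is $p$, $h$ or $x^2$, then $f(x+t\xi(x))=0$ for all $x\in\cV_s$ and $t\in\C$. Differentiating at $t=0$ shows that $\partial_p$, $\partial_h$ and $\partial_{x^2}$ preserve $\mathfrak I$. For constant fields $a,b\in\cE$, the commutators satisfy
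\[
[\partial_a,[\partial_b,\partial_{x^2}]]=2\,\partial_{ab}.
\]
So the elements $a$ with $\partial_a\mathfrak I\subseteq\mathfrak I$ form an algebra containing $p$ and $h$, which must be $\cE$. A proper ideal stable under all partial derivatives is zero, since any nonzero polynomial has a derivative of some order that is a nonzero constant. Thus $\cV_s=\cE$, and $[0]\reach_{O(r)}(\cD_0+\cE,Y)$.\qed

\subsection{Proof of Proposition~\ref{prop:expose}}\label{app:expose}

\emph{Conjugating the encoding.} For invertible $w\in\cU$, put $\cK_w=(w\cD w^{-1},w\Pi w^{-1})$. Say that an invertible $g\in\cU$ has cost $t$ if $\cK_w\reach_t\cK_{wg}$ for every invertible $w$. Costs add under products, and an invertible limit of elements of cost $t$ has cost $t$.

Let $\alpha\ne-1$. For an idempotent $e$, the inverse of $I+\alpha e$ is $I-\frac{\alpha}{1+\alpha}e$. If $g=I+\alpha p_i$, passing from $\cK_w$ to $\cK_{wg}$ leaves the algebra in the first register unchanged and conjugates the second register by $I+\alpha wp_iw^{-1}$. This has cost $O(1)$ by Lemma~\ref{lem:read}(a). If $g=I+\alpha\Pi$, the second register $Y$ is unchanged and the first is conjugated by $I+\alpha Y$. This takes two moves.

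Now let $i\sim j$ with $i\ne j$, and put $d=(I+(\eps^{-1}-1)p_i)(I+(\eps-1)p_j)$. Conjugation by $d$ multiplies $e_{ij}$ by $\eps^{-2}$, and every other $e_{ab}$ by $O(\eps^{-1})$. So, for any $\beta\in\C$,
\[
d\,(I+\beta\eps^2\Pi)\,d^{-1}\longrightarrow I+\beta v_iv_je_{ij}\qquad(\eps\to0).
\]
Hence every $I+\beta e_{ij}$ has cost $O(1)$. Let $P$ be a sum of at most four of the $p_i$. Then $P\cB P$ is a direct sum of full matrix algebras of total size at most four. By Gaussian elimination, every invertible $g\in P\cB P+(I-P)$ is a product of a bounded number of matrices $I+\beta e_{ij}$ and $I+\alpha p_i$. It therefore has cost $O(1)$.

\emph{Choosing the conjugation.} We use polarisation: if $a\circ b\notin\cB$, then $M\circ M\notin\cB$ for some $M\in\{a,b,a+b\}$. The algebra $\cB$ is spanned by the Hermitian matrices $e_{ij}+e_{ji}$ and $\mathrm i(e_{ij}-e_{ji})$. As it is not closed under $\circ$, there are $P$ as above and a Hermitian $M\in P\cB P$ with $M\circ M\notin\cB$.

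By the spectral theorem, $M\in g\cD g^*$ for a unitary $g\in P\cB P+(I-P)$. The matrices $ge_{ij}g^*$, with the same numbers $v_i$, form a frame with the same algebra and potential. Its encoding $\cK_g$ is reached at cost $O(1)$. Put $p_i'=gp_ig^*$. Since $M$ is a combination of the $p_i'$, some $p_i'\circ p_j'$ lies outside $\cB$. If $i=j$, take $q=p_i'$. Otherwise one of the projections $p_i'$, $p_j'$, $p_i'+p_j'$ works, by polarisation.\qed

\subsection{Proof of Proposition~\ref{prop:extend}}\label{app:extend}

Since $Z=\sum_{i,j}p_iZp_j$, there are $i,j$ with $z=p_iZp_j\notin\cB$. Note that $z^*=p_jZp_i$. For $\zeta\in\C$, consider the Hermitian matrix
\[
Y_\zeta=\Pi+\zeta z+\bar\zeta z^*.
\]
By Lemma~\ref{lem:read}(c), the second register can be changed from $\Pi$ to $Y_\zeta$, or back, at cost $O(1)$. This remains true when $\cD$ has been replaced by a larger commutative algebra.

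\medskip
\emph{Case 1: a class splits.} Suppose that $h=p_aQp_a\notin\C p_a$ for some index $a$, some $\zeta$ and some $Q\in\{Y_\zeta,Y_\zeta^2\}$. Let $q_1,\dots,q_r$ be the spectral projections of $h$ on the range of $p_a$, so that $r\ge2$. Change $\Pi$ to $Y_\zeta$, apply Lemma~\ref{lem:write}, and change back. At cost $O(r)$, this replaces $p_a$ by $q_1,\dots,q_r$ in the first register.

Let $K$ be the class of $a$, and put $q_{b,s}=e_{ba}q_se_{ab}$ for $b\in K$. For each $b\in K\setminus\{a\}$, we split off $q_{b,1},\dots,q_{b,r-1}$ from $p_b$ one after another. At step $s$, the projection $p=p_b-\sum_{s'<s}q_{b,s'}$ is one of those spanning the current commutative algebra. Use Lemma~\ref{lem:read}(a) to change the second register to $Y=(I+q_s)\Pi$. Since $pq_s=0$ and $\Pi^2=\Pi$,
\[
pY^2p=p\Pi p+p\Pi q_s\Pi p=v_b^2\,p+v_a^2v_b^2\,q_{b,s}.
\]
This matrix is Hermitian and has two eigenvalues on the range of $p$. Lemma~\ref{lem:write} thus replaces $p$ by $q_{b,s}$ and $p-q_{b,s}$ at cost $O(1)$. Multiplying $Y$ on the left by $I-q_s/2$ restores $\Pi$.

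Define a new frame by replacing $K$ with the $r$ classes $K\times\{s\}$, where
\[
e_{(b,s),(b',s)}=e_{ba}q_se_{ab'},\qquad v_{(b,s)}=v_b.
\]
Summing over $s$ gives back $e_{bb'}$. Hence $\cB'\supseteq\cB$ and $\Pi'=\Pi$, and we have reached the encoding of the new frame. The cost is $O(|K|(r-1))$, while $\Phi'-\Phi=(2|K|-1)(r-1)\ge|K|(r-1)$.

\medskip
\emph{Case 2: two classes merge.} Suppose that Case 1 does not apply. Then $i\ne j$, since otherwise $p_iY_1p_i=v_i^2p_i+2z\notin\C p_i$. For every $\zeta$ we thus have
\[
p_iY_\zeta^2p_i=v_i^2p_i+\zeta\,z\Pi p_i+\bar\zeta\,p_i\Pi z^*+|\zeta|^2zz^*\in\C p_i.
\]
The functions $1,\zeta,\bar\zeta,|\zeta|^2$ are linearly independent, so $z\Pi p_i$ and $zz^*$ lie in $\C p_i$. Symmetrically, $z^*z\in\C p_j$. If $i\sim j$, then $z\Pi p_i=v_iv_jze_{ji}$, and multiplying on the right by $e_{ij}$ gives $z\in\C e_{ij}$, a contradiction. So $i$ and $j$ lie in different classes $K$ and $L$.

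Take $\zeta=1/\|z\|$, with the operator norm, and put $u=\zeta z$. Then $uu^*=p_i$ and $u^*u=p_j$. Merge $K$ and $L$ by setting
\[
e_{ab}=e_{ai}\,u\,e_{jb},\qquad e_{ba}=e_{ab}^*\qquad(a\in K,\ b\in L).
\]
The enlarged family satisfies the relations of a frame, with $\cB'\supseteq\cB$, $\cD'=\cD$ and $\Phi'=\Phi+1$. It remains to produce a suitable $\Pi'$.

Let $P=\sum_{a\in K\cup L}p_a$. Change the second register to $Y_\zeta=\Pi+e_{ij}+e_{ji}$ and square it, obtaining $Y$. The matrix $Y$ is Hermitian and commutes with $P$, and $(I-P)Y=(I-P)\Pi$. Write $Yp_i=\sum_{a\in K\cup L}w_ae_{ai}$. All coefficients of $Y_\zeta$ in the basis $(e_{ab})$ are nonnegative. Therefore $w_a\ge v_av_i^3>0$ for $a\in K$, and $w_b\ge v_bv_j>0$ for $b\in L$. Lemma~\ref{lem:read}(b), with $p=p_i+I-P$, turns $Y$ into
\[
YpY=\sum_{a,b\in K\cup L}w_aw_be_{ab}+(I-P)\Pi.
\]
Finally, multiply by $I-P+P/\|w\|^2$, where $\|w\|^2=\sum_aw_a^2$. The result is the matrix $\Pi'$ of the merged frame with $v_a'=w_a/\|w\|$ on $K\cup L$ and $v'_a=v_a$ elsewhere. The total cost is $O(1)$.\qed

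\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\paragraph{The graphs.}
Let $\Gamma$ be the group of order 32 formed by the signed products of four Clifford generators $\gamma_1,\dots,\gamma_4$, which satisfy $\gamma_i^2=1$ and $\gamma_i\gamma_j=-\gamma_j\gamma_i$ for $i\ne j$. Put $\gamma_5=\gamma_1\gamma_2\gamma_3\gamma_4$. The same relations then hold for all five indices, $\gamma_1\gamma_2\gamma_3\gamma_4\gamma_5=1$, and
\[
\Gamma=\{\pm1\}\cup\{\pm\gamma_i:1\le i\le5\}\cup\{\pm\gamma_i\gamma_j:1\le i<j\le5\}.
\]
Call the elements of the last two sets \emph{singles} and \emph{doubles}. For $s=\pm1$, let $\cG_s$ be the Cayley graph of $\Gamma$ with connection set
\[
C_s=\{\gamma_1,\gamma_2,\gamma_3,\gamma_4,s\gamma_5\}\cup\{\pm\gamma_i\gamma_{i+1}:1\le i\le4\}.
\]
This set has 13 elements and is closed under inversion. For $f:\Gamma\to\R$, let $\rho(f)$ be the matrix with entries $f(x^{-1}y)$. Then $\rho(f)\rho(g)=\rho(f\star g)$, where $\star$ is convolution.

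\paragraph{One channel does not separate them.}
Let $\mathcal J$ be the space of real functions on $\Gamma$ with $f(x^{-1})=f(x)$. Let $\tau:\mathcal J\to\mathcal J$ exchange the values at $\gamma_5$ and $-\gamma_5$. It sends the indicator of $C_1$ to that of $C_{-1}$. For $f\in\mathcal J$ we have $f\star f\in\mathcal J$, and we claim that
\begin{equation}\label{eq:tau}
\tau(f\star f)=\tau f\star\tau f.
\end{equation}
Write $f=f_++f_-$ with $f_\pm(-x)=\pm f_\pm(x)$. Since $-1$ is central, $f_+\star f_-=f_-\star f_+=0$. The map $\tau$ fixes $f_+$ and $f_+\star f_+$. The inverse of a double is its negative, so $f_-$ vanishes on doubles. Put $\hat x=(\delta_x-\delta_{-x})/2$, where $\delta_x$ is the indicator of $x$. Then $\hat x\star\hat y=\widehat{xy}$, and
\[
f_-=a_0\hat1+\sum_{i=1}^5a_i\hat\gamma_i,\qquad
f_-\star f_-=\Big(\sum_{i=0}^5a_i^2\Big)\hat1+2a_0\sum_{i=1}^5a_i\hat\gamma_i.
\]
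On such functions, $\tau$ changes the sign of the coefficient of $\hat\gamma_5$. This proves \eqref{eq:tau}.

We show by induction on layers that the matrix channel is $\rho(f)$ on $\cG_1$ and $\rho(\tau f)$ on $\cG_{-1}$, for some $f\in\mathcal J$, and that each vector channel is the same constant vector on both graphs. This holds for the inputs $A$ and $\one$.

Let $X$ be the matrix channel. All its row and column sums equal $\sum_xf(x)$, on both graphs. A product of two entrywise affine functions of $X$ is therefore a combination of $X^2$, $X$ and $\one\one^\top$, with the same coefficients on both graphs. By \eqref{eq:tau}, it again has the form $\rho(g)$, $\rho(\tau g)$. Matrix-vector products give equal constant vectors, and $\diag$ gives equal multiples of $I$. Entrywise functions of any arity preserve $\mathcal J$ and commute with $\tau$. This completes the induction. Since $\tau$ permutes the values of $f$ and fixes $f(1)$, the readouts agree.

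\paragraph{3-WL separates them.}
An edge of $\cG_1$ with label $g\in C_1$ lies in $t(g)=|\{(x,y)\in C_1^2:xy=g\}|$ triangles.

If $g$ is a double, then $t(g)$ is odd. Indeed, exactly one ordered pair of singles contributes. Pairs of a single and a double contribute equally often in the two orders. Pairs of doubles are matched by $(x,y)\mapsto(-x,-y)$.

If $g=\gamma_i$, consider the path with vertices $1,2,3,4,5$ in this order. Each neighbour of $i$ contributes two pairs of a single and a double. Each perfect matching of the path with $i$ deleted contributes four pairs of doubles. No other pair contributes, so
\[
(t(\gamma_1),\dots,t(\gamma_5))=(6,4,8,4,6).
\]
By \eqref{eq:tau}, the same counts hold in $\cG_{-1}$, with $-\gamma_5$ in place of $\gamma_5$.

Let $A_t$ be the adjacency matrix of the edges that lie in exactly $t$ triangles. It is an entrywise function of $A$ and $A^2$. In $\cG_s$, the matrices $A_6$, $A_4$ and $A_8$ have connection sets $\{\gamma_1,s\gamma_5\}$, $\{\gamma_2,\gamma_4\}$ and $\{\gamma_3\}$. Hence
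\[
M=(A_6A_4)\odot A=\rho(\delta_x+\delta_y),\qquad x=\gamma_1\gamma_2,\quad y=s\gamma_5\gamma_4.
\]
We have $x^2=y^2=-1$ and $xy\gamma_3=yx\gamma_3=s\gamma_1\gamma_2\gamma_5\gamma_4\gamma_3=-s$. So $\tr(M^2A_8)$ equals $0$ on $\cG_1$ and $64$ on $\cG_{-1}$. This trace is the sum of the entries of $I\odot(M^2A_8)$. By Proposition~\ref{prop:std}(b), the two graphs are not 3-WL equivalent.\qed

\end{document}
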